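# The cost of transitivity in the registration of band-limited images under a compact Lie group

Claude

*Autonomous unpublished manuscript*

**Abstract.** Noisy copies of an unknown template are observed after being shifted by elements of a compact Lie group $G$. A registration method is called transitive if it estimates the shift between two images from these two images and a common random seed, and if its estimates compose exactly. We determine the minimax risk of such methods up to constant factors. The templates have bounded norm, stay away from symmetric functions, and lie in the span of the first $D$ Fourier modes, with $D$ large enough. At noise level $\epsilon$ with $\epsilon^2D\le 1/2$, the mean squared error is of order $\epsilon\sqrt D$ if $G$ is disconnected, $\epsilon^2D\log(1/(\epsilon^2D))$ if $G$ is connected but not simply connected, and $\epsilon^2D$ if $G$ is simply connected. Uniform consistency is possible if and only if $\epsilon^2D\to0$, whereas joint Fourier matching is uniformly consistent as soon as $\epsilon^4D\log D\to0$.

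## 1 Introduction

Bigot, Loubes and Vimond [3, 4] estimate the shifts between $J$ noisy images on a compact Lie group by minimizing a matching criterion in the Fourier domain. Their criterion retains a finite set of irreducible representations $\pi$, of dimensions $d_\pi$, and they prove consistency under the condition $\epsilon^2\sum d_\pi^2\to0$. The criterion couples all the images, so the estimated shift between the first two depends on the third. Matching each pair separately removes this dependence, but the estimates then fail to compose around a triangle. It is natural to ask for both properties at once, and to ask how much accuracy must be given up to obtain them.

Transitivity is a familiar requirement in medical imaging [7]. It is usually obtained by registering to a reference [16], or by correcting the pairwise estimates jointly [17]. A method with both properties amounts to assigning a pose to each image separately, which is called canonicalization in machine learning. The closest earlier result is that of Dym, Lawrence and Siegel [8], who show by topological arguments that no continuous canonicalization exists for the usual actions on point clouds. That obstruction is qualitative and does not bound the risk of a randomized method. Randomized hashes that recover the cyclic shift of a discrete string are studied in [5], where the constraint is the number of symbols read. We know of no earlier minimax result for transitive registration.

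In this paper the minimax risk over a class of band-limited, uniformly identifiable templates is found up to constants that depend neither on the noise level nor on the frequency cut-off. The condition $\epsilon^2\sum d_\pi^2\to0$ turns out to be stronger than the matching criterion needs, but to be exactly the condition for uniformly consistent transitive registration. Below this threshold, the rate is determined by the first nontrivial homotopy group of $G$.

Several classical ideas enter the proofs. The estimator uses a decomposition into structured and uniform parts in the spirit of Gowers [9], Gaussian rounding by the polar factor as in [1], and a singular retraction of the type used by Hardt and Lin [10]. The lower bound combines a Borsuk–Ulam argument on Milnor's join [14] with the rotation argument of Kindler and O'Donnell [13]. Its logarithm is analogous to the energy of a vortex [2].

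Section 2 describes the model and Section 3 states the results. The estimator is constructed in Section 4, and the lower bounds are proved in Section 5. Section 6 lists some open questions, and an appendix contains the remaining estimates.

## 2 A shift model and the notion of transitive registration

### 2.1 Group actions and frequency cut-off

Let $G\ne\{e\}$ be a compact Lie group of dimension $p$, with Haar probability measure $dh$. We realize $G$ as a closed subgroup of $O(n)$, and set $\delta(g,h)=\|g-h\|_{op}$ and $|h|=\delta(h,e)$. This distance is bi-invariant, and a ball of radius $t\le2$ has measure of order $t^p$. Matrix norms without subscript are Hilbert–Schmidt norms.

The group acts smoothly by isometries on a closed Riemannian manifold $\mathcal X$ of dimension $d\ge1$. We assume that no $h\ne e$ acts as the identity on a connected component of $\mathcal X$. Functions are shifted by $(hx)(\cdot)=x(h^{-1}\cdot)$.

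For $L\ge2$, let $V\subset L^2(\mathcal X)$ be the real span of the Laplace eigenfunctions with eigenvalue at most $L^2$. Let $D=\dim V$, and let $\chi$ be the character of $V$. When $\mathcal X=G$ with a bi-invariant metric, $D=\sum d_\pi^2$, the sum being over the retained representations.

For a vector $z$ in any orthogonal representation of $G$, write $\phi_z(h)=\langle z,hz\rangle$. The letters $c,C$ denote positive constants which never depend on $L$ or $\epsilon$. The following facts are proved in the appendix.

**Lemma 1.** *Let $W,W'$ be independent standard Gaussian vectors of $V$, and let $x\in V$ and $h\in G$.*

*(a) $D\asymp L^d$ and $\|x-hx\|\le CL|h|\,\|x\|$.*

*(b) $|\chi(h)|\le CD(1+L|h|)^{-1/2}$.*

*(c) $\mathbb E\sup_h|\langle W,hx\rangle|\le C\|x\|\sqrt{\log L}$, and*
$$\mathbb E\sup_h|\langle W,hW'\rangle|+\mathbb E\sup_h|\phi_W(h)-\chi(h)|\le C\sqrt{D\log L}.$$

### 2.2 The shift model

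Projecting the white noise model of [3] on $V$ gives the observations
$$Y_j=h_jf+\epsilon W_j,\qquad j=1,\dots,J,\tag{1}$$
where $J\ge3$ and the $W_j$ are independent standard Gaussian vectors of $V$. The parameters of interest are the relative shifts $h_{ij}=h_jh_i^{-1}$.

Identifiability is measured by $s(x)=\min_{|h|\ge1}\|x-hx\|$. This function is $G$-invariant and 2-Lipschitz, and
$$\|x-hx\|\ge s(x)\,|h|/3\qquad\text{for all }h\in G.\tag{2}$$
Indeed, suppose that $0<|h|<1$ and that $\theta$ is the largest rotation angle of $h$. Then $m=\lceil\pi/(3\theta)\rceil$ satisfies $|h^m|\ge1$ and $m\le3/|h|$, while $\|x-h^mx\|\le m\|x-hx\|$. In particular, $s(x)>0$ exactly when $x$ has no symmetry.

We fix $\kappa\in(0,1]$ and assume that the template belongs to
$$\mathcal F=\{f\in V:\ \|f\|\le1,\ s(f)\ge\kappa\}.$$

### 2.3 Transitive estimators

Let $\omega$ be a random seed, independent of the data, whose law does not depend on the parameters. It may include the noise at frequencies outside $V$.

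**Definition.** An estimator $(\hat h_{ij})$ is *transitive* if $\hat h_{ij}=T_{ij}(Y_i,Y_j,\omega)$ for measurable maps $T_{ij}$ with values in $G$ such that, for all distinct $i,j,l$ and all arguments,
$$T_{jl}(y,z,\omega)\,T_{ij}(x,y,\omega)=T_{il}(x,z,\omega).$$

We omit $\omega$ from the notation. Taking $(i,j,l)=(1,3,2)$ and $y=0$ shows that
$$T_{12}(x,z)=P_2(z)P_1(x)^{-1}\tag{3}$$
for some random maps $P_1,P_2:V\to G$. Conversely, every random map $P:V\to G$ defines a transitive estimator $\hat h_{ij}=P(Y_j)P(Y_i)^{-1}$. For $q\ge1$, the minimax risk is
$$R_q=\inf_{\hat h\text{ transitive}}\ \sup_{f\in\mathcal F,\ h_1,\dots,h_J\in G}\mathbb E\,\delta(\hat h_{12},h_{12})^q .$$

## 3 Minimax risk and consistency of transitive estimators

Define
$$k=\begin{cases}1&\text{if $G$ is disconnected,}\\2&\text{if $G$ is connected and not simply connected,}\\4&\text{if $G$ is connected and simply connected.}\end{cases}$$
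Since $\pi_2$ vanishes for every compact Lie group [6], one has $\pi_i(G)=0$ for $i\le k-2$. For $0<t\le1$, let
$$\Phi_q(t)=\begin{cases}t^k\,(1+\log(1/t))&\text{if }q=k\ge2,\\ t^{\min(q,k)}&\text{otherwise.}\end{cases}$$
Set also $\Phi_q(0)=0$, and $\Phi_q(t)=1$ for $t>1$.

**Theorem 1.** *Let $q\ge1$. There exist $L_0$ and $c,C>0$, depending only on $G\subset O(n)$, its action, $\kappa$ and $q$, such that for all $L\ge L_0$ and $\epsilon>0$,*
$$c\,\Phi_q(\epsilon\sqrt D)\le R_q\le C\,\Phi_q(\epsilon\sqrt D).$$
*The upper bound is attained by an estimator which depends neither on $\epsilon$ nor on $q$.*

As $\delta$ is bounded, the theorem gives an exact criterion for consistency.

**Corollary 1.** *Let $\epsilon\to0$ and $L=L_\epsilon\ge L_0$. There are transitive estimators which converge in probability, uniformly over $\mathcal F$ and the shifts, if and only if $\epsilon^2D\to0$. For $\mathcal X=G$, this condition is $\epsilon^2\sum d_\pi^2\to0$.*

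For comparison, consider the estimator of [3]. It is $\tilde h_{ij}=\tilde g_j\tilde g_i^{-1}$, where $(\tilde g_j)$ minimizes $\sum_j\|g_j^{-1}Y_j-J^{-1}\sum_lg_l^{-1}Y_l\|^2$.

**Proposition 1.** *For fixed $J$ and $q\ge1$, uniformly over $\mathcal F$ and the shifts,*
$$\mathbb E\,\delta(\tilde h_{12},h_{12})^q\le C(\epsilon\sqrt D)^q,\qquad \mathbb E\,\delta(\tilde h_{12},h_{12})^2\le C(\epsilon+\epsilon^2\sqrt D)\sqrt{\log L}.$$
*In particular, this estimator is uniformly consistent if $\epsilon^4D\log L\to0$.*

Joint matching can therefore handle almost the square of the number of modes that a transitive method can. The last result shows that the seed cannot be dispensed with, however small the noise.

**Proposition 2.** *For $L\ge L_0$ and every $\epsilon>0$, a transitive estimator which does not depend on $\omega$ has maximal risk at least $c$.*

### 3.1 The special cases of the torus and of spherical images

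For translations of periodic 2D images, and for rotations of images on $\mathbb S^2$, one has $k=2$ and $D\asymp L^2$. Hence, for $L\ge L_0$ and $\epsilon L\le1/2$,
$$R_2\asymp\epsilon^2L^2\log\frac1{\epsilon L}.$$
In the two examples of [3], no transitive estimator has a maximal mean squared error of order $\epsilon^2$, even at a fixed cut-off.

For $N\times N$ pixels with noise variance $\sigma^2$, the calibration of [3] is $\epsilon=\sigma/N$. Take $\sigma$ fixed and full resolution $L\asymp N$ in model (1). Then the matching estimator is uniformly consistent, and no transitive estimator is.

The rate cannot be read from the Lie algebra. With $\mathcal X=G$ and a fixed $L\ge L_0$, the risk $R_2$ is of order $\epsilon^2$ for $SU(2)$, of order $\epsilon^2\log(1/\epsilon)$ for $SO(3)$, and of order $\epsilon$ for $O(3)$.

## 4 Construction of a rate-optimal transitive estimator

A template in $\mathcal F$ may have no low frequencies, so its pose cannot be read from a fixed Fourier coefficient. The main step is to build a nonlinear substitute for such a coefficient, with no loss of a factor $\log L$.

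**Proposition 3.** *Let $B=\{x\in V:\|x\|\le2\}$. There exist a norm $\|\cdot\|_*$ on $V$ with $\mathbb E\|W\|_*^4\le CD^2$, an integer $\ell$, and a map $F:B\to\mathbb R^{n\times\ell}$ such that*
$$F(hx)=hF(x),\qquad\|F(x)-F(y)\|\le C\|x-y\|_*,\qquad F(f)F(f)^T=I_n\ \text{ for }f\in\mathcal F.$$

The proof occupies Sections 4.1 and 4.2. For $z$ in an orthogonal representation, put
$$\mathsf Az=\int hz\,dh,\qquad \mathsf Bz=\int h\otimes(h^{-1}z)^T\,dh .$$
The second integrand is the Kronecker product of the $n\times n$ matrix $h$ with a row vector. Invariance of the Haar measure gives
$$\|\mathsf Az\|^2=\int\phi_z\,dh,\qquad\mathsf B(gz)=g\,\mathsf Bz,\qquad(\mathsf Bz)(\mathsf Bz)^T=\int h\,\phi_z(h)\,dh.\tag{4}$$

We also use the map $\mathsf C_t$ which replaces each singular value of a matrix by its minimum with $t$. It is the projection on the convex set $\{\|\cdot\|_{op}\le t\}$. Hence it is 1-Lipschitz and commutes with left multiplication by $G$.

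### 4.1 An auxiliary norm and a multiscale decomposition

Let $r=2p+2$, and define
$$Q(x)=\|x\|_*^{2r}=L^p\int\phi_x^r\,dh=L^p\|\mathsf Ax^{\otimes r}\|^2 .$$
Since $\phi_{z\otimes z'}=\phi_z\phi_{z'}$, Hölder's inequality gives
$$L^{p/2}\|\mathsf A(x_1\otimes\dots\otimes x_r)\|\le\|x_1\|_*\cdots\|x_r\|_* .$$
Expanding $(x+y)^{\otimes r}$ then proves the triangle inequality for $\|\cdot\|_*$, and also the bound
$$Q''(x)[y,y]\le2r(2r-1)\|x\|_*^{2r-2}\|y\|_*^2.\tag{5}$$
By Lemma 1(a), $\phi_x(h)\ge\|x\|^2/2$ when $|h|\le c/L$, so that $\|x\|\le C\|x\|_*$. Thus $\|\cdot\|_*$ is an invariant norm and $Q$ is a convex polynomial.

The moments of a Gaussian quadratic form satisfy $\mathbb E\,\phi_W(h)^r\le C(\chi(h)^r+D^{r/2})$. Since $r/2>p$, Lemma 1(a,b) yields
$$\mathbb E\|W\|_*^{2r}\le CL^pD^r\int(1+L|h|)^{-r/2}dh+CL^pD^{r/2}\le CD^r .$$
This proves the moment bound of Proposition 3.

For $x\in B$, set $a_0=0$. For $j\ge1$, let $a_j$ minimize $\frac12\|x-a\|^2+Q(2^{-j}a)$ over $a\in V$. Put
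$$v_j=x-a_j,\qquad u_j=v_j-v_{j+1}.$$
These are equivariant functions of $x$. Comparison with $a=0$ gives $\|v_j\|\le2$ and $\|a_j\|_*\le2^{j+1}$, whence
$$\|u_j\|\le4,\qquad\|u_j\|_*\le2^{j+3}.\tag{6}$$

For $j\geq1$, let $H\succeq0$ be the Hessian of $Q(2^{-j}\cdot)$ at $a_j$. By the implicit function theorem, $v_j$ is smooth with derivative $H(I+H)^{-1}$. By (5),
$$\|H(I+H)^{-1}y\|^2\le\langle Hy,y\rangle\le C4^{-j}\|y\|_*^2 .$$
Integrating along segments, we obtain for all $j\ge0$ and $x,y\in B$
$$\|v_j(x)-v_j(y)\|+\|u_j(x)-u_j(y)\|\le C2^{-j}\|x-y\|_*.\tag{7}$$
As $v_j(0)=0$, it follows that $v_j\to0$ and $x=\sum_{j\ge0}u_j$.

### 4.2 Equivariant features

Set $b_j=\kappa/(8(j+1)^2)$, so that $\sum_jb_j<\kappa/4$, and set $\tau=1-\kappa^2/5760$. Fix $j$, and work on the set where $\|u_j\|>b_j/3$. Define the unit vector
$$w=\frac{u_j}{\|u_j\|}\otimes\frac{(v_j,1)}{\sqrt{1+\|v_j\|^2}}\in V\otimes(V\oplus\mathbb R),$$
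where $G$ acts trivially on $\mathbb R$. Its autocorrelation $\psi=\phi_w$ is
$$\psi(h)=\frac{\phi_{u_j}(h)}{\|u_j\|^2}\left(1-\frac{\|v_j-hv_j\|^2}{2+2\|v_j\|^2}\right),\tag{8}$$
and the factor in parentheses lies in $[-3/5,1]$.

Let $m=m_0(j+1)$, where $m_0>r$ is even, and let $\mu=\int\psi^m\,dh$. Lemma 1(a) gives $\psi(h)\ge1-CL^2|h|^2$, so $\mu\ge cL^{-p}m^{-p/2}$. On the other hand, (6) and (8) give
$$\int_{|\psi|\le\tau}|\psi|^{m-1}dh\le\tau^{m-1-r}\int\psi^rdh\le\tau^{m-1-r}L^{-p}\,(3\cdot2^{j+3}/b_j)^{2r}.$$
The two bounds contain the same power of $L$. We can therefore fix $m_0$, independently of $j$ and $L$, so that
$$\int_{|\psi|\le\tau}|\psi|^{m-1}dh\le\frac\mu8,\qquad\text{and hence}\qquad\int|\psi|^{m-1}dh\le\frac\mu\tau+\frac\mu8\le2\mu.\tag{9}$$

Put $z=w^{\otimes m}$ and $E_j=\mathsf Bz/\|\mathsf Az\|$. By (4), $\|\mathsf Az\|^2=\mu$, the map $E_j$ is equivariant, and
$$E_jE_j^T=\mu^{-1}\int h\,\psi(h)^m\,dh,\qquad\|E_j\|\le\sqrt n.\tag{10}$$

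*Stability.* Let a dot denote differentiation in a direction $y\in V$. By (7), $\|\dot w\|\le C2^{-j}b_j^{-1}\|y\|_*$. The vector $\dot z$ is a sum of $m$ tensors, each with autocorrelation $\psi^{m-1}\phi_{\dot w}$. Thus (4) and (9) give
$$\|\mathsf A\dot z\|\le m\sqrt{2\mu}\,\|\dot w\|,\qquad\|\mathsf B\dot z\|\le m\sqrt{2n\mu}\,\|\dot w\|,$$
and so $\|\dot E_j\|\le C(j+1)^32^{-j}\|y\|_*$.

Let $\zeta_j=\min\{1,(2\|u_j\|/b_j-1)_+\}$. Extended by zero, $\zeta_jE_j$ is Lipschitz on $B$ for $\|\cdot\|_*$, with constant $C(j+1)^32^{-j}$. By (7), it vanishes identically for all but finitely many $j$. Placing the nonzero blocks side by side, define
$$F^0=[\,\zeta_0E_0\ \ \zeta_1E_1\ \cdots\,],\qquad F=2\,\mathsf C_{1/2}(F^0).$$
The Lipschitz constants of the blocks are summable, so $F$ has the first two properties of Proposition 3.

*Nondegeneracy.* Let $f\in\mathcal F$. Since $\|f\|\ge\kappa/2$, there is a first index $j$ with $\|u_j\|\ge b_j$. For this index, $\zeta_j=1$ and $\|f-v_j\|\le\kappa/4$, so that $s(v_j)\ge\kappa/2$.

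If $|h|\ge1/4$, then (2) gives $\|v_j-hv_j\|\ge\kappa/24$, and (8) gives $|\psi(h)|\le\tau$. By (9) and (10),
$$\|E_jE_j^T-I_n\|_{op}\le\mu^{-1}\int|h|\,\psi^m\,dh\le\frac14+\frac28=\frac12 .$$
Hence $F^0(f)F^0(f)^T\succeq I_n/2$, and all $n$ singular values of $F(f)$ equal 1. This proves Proposition 3. ∎

### 4.3 Rounding to the group

Let $S=\{U\in\mathbb R^{n\times(n+4)}:UU^T=I_n\}$, on which $G$ acts freely by left multiplication.

**Lemma 2.** *There exist a Borel equivariant map $\Pi:S\to G$ and a Borel function $\varrho$ such that $\delta(\Pi(U),\Pi(U'))\le\varrho(U,t)$ whenever $\|U-U'\|\le t$, and $\mathbb E\,\varrho(U,t)^q\le C\Phi_q(t)$ for $U$ uniform on $S$ and each $q\geq1$.*

*Proof.* Take a smooth triangulation of the compact manifold $\mathcal M=S/G$, fine enough that the bundle $S\to\mathcal M$ is trivial near each simplex. Note that $\dim\mathcal M\ge4$.

Suppose $k=1$. Order the top-dimensional simplices, and define $\Pi(U)$ through a smooth trivialization near the first one that contains the image of $U$. Then $\Pi$ is Lipschitz above each open top-dimensional simplex. We may take $\varrho=2$ within distance $Ct$ of the preimage of their boundaries, a set of measure $O(t)$, and $\varrho=\min(2,Ct)$ elsewhere.

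Suppose $k\ge2$. Since $\pi_i(G)=0$ for $i\le k-2$, a continuous section over the $(k-1)$-skeleton $\mathcal M'$ can be built cell by cell. Extending it to a neighborhood and smoothing it gives a Lipschitz equivariant map $\Pi_0$ from the preimage of $\mathcal M'$ to $G$.

A point $z\in\mathcal M$ has coordinates $\beta_\sigma(z)$ in the barycentric subdivision, indexed by the simplices $\sigma$. Let $\lambda(z)=\sum_{\dim\sigma<k}\beta_\sigma(z)$. In each top-dimensional simplex of the subdivision, this is a sum of $k$ coordinates. Therefore $\{\lambda\le t\}$ has measure $O(t^k)$.

If $\lambda(z)>0$, delete the other coordinates and divide by $\lambda(z)$. This defines a point $\mathsf R(z)\in\mathcal M'$, and
$$\operatorname{dist}(\mathsf R(z),\mathsf R(z'))\le C\operatorname{dist}(z,z')/\lambda(z).$$
Cut the segment from $z$ to $\mathsf R(z)$ into a fixed large number of equal steps. Starting from $U$ above $z$, move at each step to the nearest point of the next fiber. For short steps, this operation is equivariant and Lipschitz in both the point and the fiber. Let $\Pi(U)$ be the value of $\Pi_0$ at the end point. Above $\{\lambda=0\}$, make any Borel equivariant choice.

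For $\lambda(z)>0$ we obtain $\delta(\Pi(U),\Pi(U'))\le C\|U-U'\|/\lambda(z)$. This also holds when $U'$ lies above $\{\lambda=0\}$, since then $\lambda(z)\le C\|U-U'\|$. Take $\varrho=\min(2,Ct/\lambda)$. Then
$$\mathbb E\,\varrho^q\le C\int_0^2a^{q-1}\min\{1,(t/a)^k\}\,da\le C\Phi_q(t).\qquad∎$$

### 4.4 The estimator and its risk

The seed $\omega$ is an $\ell\times(n+4)$ standard Gaussian matrix. For a matrix $A$ of rank $n$, write $\mathsf U(A)=(AA^T)^{-1/2}A$. Define
$$P(y)=\Pi\big(\mathsf U(F(y)\omega)\big),\qquad\hat h_{ij}=P(Y_j)P(Y_i)^{-1},$$
with $P(y)=e$ if $y\notin B$ or if $F(y)\omega$ has rank less than $n$.

*Proof of the upper bound in Theorem 1.* Put $\eta=\epsilon\sqrt D$. We may assume $\eta\le1$. Almost surely $P(h_jf)=h_jP(f)$, so
$$\delta(\hat h_{12},h_{12})\le\delta(P(Y_1),P(h_1f))+\delta(P(Y_2),P(h_2f)).$$
Since $\mathcal F$ is invariant, it suffices to bound $\mathbb E\,\delta(P(y),P(f))^q$ for $f\in\mathcal F$ and $y=f+\epsilon W$. The event $y\notin B$ has probability at most $3\eta^4\le3\Phi_q(\eta)$.

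Condition on $y\in B$, and let $\Delta=F(y)-F(f)$. Since $F(f)$ has orthonormal rows, $A=F(f)\omega$ is standard Gaussian and is independent of $\omega'=\omega-F(f)^TA$. Let $\sigma$ be the least singular value of $A$, and put
$$t=2\big(\|\Delta\|\,\|A\|+\|\Delta\omega'\|\big)/\sigma\ \ge\ 2\|\Delta\omega\|/\sigma .$$
If $t\le1$, all singular values of $A$ and of $A+\Delta\omega$ are at least $\sigma/2$. Applying $\mathsf C_{\sigma/2}$ then shows that $\|\mathsf U(A+\Delta\omega)-\mathsf U(A)\|\le t$.

The matrix $\mathsf U(A)$ is uniform on $S$ and independent of $(AA^T,\omega')$, hence of $t$. By Lemma 2, and trivially when $t>1$, the conditional risk given $(y,t)$ is at most
$$C\Phi_q(t)\le C\Phi_q(\eta)\,(1+t^4/\eta^4).$$

The distance from a row of $A$ to the span of the other rows has a chi distribution with five degrees of freedom. It follows that $\mathbb P(\sigma\le a)\le Ca^5$, and thus $\mathbb E[t^4\mid y]\le C\|\Delta\|^4$. Finally, Proposition 3 gives $\mathbb E[\|\Delta\|^4\mathbf 1_{y\in B}]\le C\eta^4$. The risk is therefore at most $C\Phi_q(\eta)$. ∎

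## 5 Lower bounds

### 5.1 A topological obstruction

For a finite subgroup $\Gamma\subset G$, let $K$ be the join of $k+1$ copies of $\Gamma$. Its points are the formal convex combinations $\sum_{i=0}^kt_i\gamma_i$, where $\gamma_i$ belongs to the $i$-th copy. This complex is $k$-dimensional and $(k-1)$-connected, and $\Gamma$ acts freely on it [14].

**Lemma 3.** *There is a finite cyclic subgroup $\Gamma\subset G$ for which no continuous $\Gamma$-equivariant map $K\to G$ exists.*

*Proof.* Suppose $k=1$. Torsion elements are dense in the closed subgroup generated by any element. Hence some element of finite order lies outside the identity component, and we let it generate $\Gamma$. The image of $K$ under an equivariant map would be connected and $\Gamma$-invariant, which is impossible.

Suppose $k=2$. The fundamental group of a maximal torus maps onto $\pi_1(G)$ [6]. So there is a circle subgroup $\iota:\mathbb R/\mathbb Z\hookrightarrow G$ with $[\iota]\ne0$. As $\pi_1(G)$ is finitely generated and Abelian, $[\iota]\notin\nu\pi_1(G)$ for some positive integer $\nu$. Let $\gamma=\iota(1/\nu)$ generate $\Gamma$, and suppose that $\Psi:K\to G$ is continuous and equivariant.

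Take a path $\beta$ in $K$ from a point $z$ to $\gamma z$. The loop $\beta\cdot\gamma\beta\cdots\gamma^{\nu-1}\beta$ is contractible. Its image under $\Psi$ is $t\mapsto\iota(t)\,w(\nu t\bmod1)$, where $w(u)=\iota(u/\nu)^{-1}\Psi(\beta(u))$ is a loop. This image has class $[\iota]+\nu[w]\ne0$, a contradiction.

Suppose $k=4$. A circle subgroup of $G\subset O(n)$ acts on $\mathbb C^n$ with nonzero weights $\pm a_1,\dots,\pm a_l$, and possibly zero weights. Let $\Gamma$ be its subgroup of order $\nu>\sum a_i^2$. The associated vector bundle over $B\Gamma$ has second Chern class $-(\sum a_i^2)x^2$, which is nonzero in $H^*(B\Gamma;\mathbb Z)=\mathbb Z[x]/(\nu x)$.

Since $K$ is 3-connected, the map $H^4(B\Gamma;\mathbb Z)\to H^4(K/\Gamma;\mathbb Z)$ is injective [11]. So the bundle $K\times_\Gamma\mathbb C^n$ is nontrivial. An equivariant map $K\to G$ would trivialize it. ∎

We fix such a $\Gamma$. The nearest-point retraction of a tubular neighborhood of $G\subset\mathbb R^{n\times n}$ commutes with left multiplication. Hence there is $c_0>0$ such that
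$$\text{no continuous $\Gamma$-equivariant map }K\to\mathbb R^{n\times n}\text{ stays within $c_0$ of $G$ in operator norm.}\tag{11}$$

### 5.2 The probability of a jump

Let $\xi,\xi',\xi_0,\xi_1,\dots$ be independent $N(0,\varsigma^2I)$ vectors of $V$, with $\varsigma^2=0.81/D$. Define
$$\mathcal G=\{x\in V:\|x\|\le0.95,\ s(x)\ge1.1\},\qquad X_t=\xi\cos t+\xi'\sin t .$$
The set $\mathcal G$ is invariant, and its $0.05$-neighborhood lies in $\mathcal F$. Let $\mathcal E$ be the event that $X_t\in\mathcal G$ for all $t$.

**Lemma 4.** *There exist $L_0$ and $c_1\in(0,1)$ such that, for $L\ge L_0$, every Borel $\Gamma$-equivariant map $\Theta:\mathcal G\to G$ satisfies*
$$\mathbb P\big(\mathcal E\text{ and }\delta(\Theta(X_0),\Theta(X_t))\ge c_1\big)\ge c_1t^k\qquad(0<t\le1).$$

*Proof.* By Lemma 1(b,c), $\|\xi\|\to0.9$ and $\sup_{|h|\ge1}|\phi_\xi(h)|\to0$ in probability as $L\to\infty$. Hence $s(\xi)\to0.9\sqrt2>1.1$. Apply this on a fixed fine net of the unit sphere of $\mathbb R^{k+2}$, and recall that $s$ is 2-Lipschitz. For $L\ge L_0$, with probability at least $1/2$,
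$$\sum_{i=0}^ka_i\gamma_i\xi_i+a_{k+1}\xi_{k+1}\in\mathcal G\quad\text{for all unit vectors }a\in\mathbb R^{k+2}\text{ and all }\gamma_0,\dots,\gamma_k\in\Gamma.\tag{12}$$

For $z=\sum t_i\gamma_i\in K$, let $a(z)$ be the unit vector proportional to $(t_0,\dots,t_k,0)$, and let $X(z)=\sum_{i\le k} a_i(z)\gamma_i\xi_i$. On the event (12), $X$ is a continuous equivariant map from $K$ to $\mathcal G$.

An edgewise subdivision gives an invariant triangulation of $K$ with at most $Ct^{-k}$ edges, in which $a(z)$ and $a(z')$ make an angle at most $t$ for adjacent vertices $z,z'$. Extend $\Theta\circ X$ affinely from its vertices. By (11), on the event (12) some edge $zz'$ satisfies
$$\delta\big(\Theta(X(z)),\Theta(X(z'))\big)>c_0 .$$

For each edge, fix a simplex $(\gamma_0,\dots,\gamma_k)$ of $K$ containing it. Using the last coordinate, fix also a unit vector at angle exactly $t$ from both $a(z)$ and $a(z')$. Let $X''$ be the corresponding vector in (12). Each of the pairs $(X(z),X'')$ and $(X(z'),X'')$ has the law of $(X_0,X_t)$, and (12) implies the event $\mathcal E$ for that pair.

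For the edge found above, one of these two pairs carries a jump of at least $c_0/2$. A union bound gives
$$\tfrac12\le2Ct^{-k}\,\mathbb P\big(\mathcal E\text{ and }\delta(\Theta(X_0),\Theta(X_t))\ge c_0/2\big).\qquad∎$$

### 5.3 Proofs of the lower bounds

*Proof of the lower bound in Theorem 1.* Adding independent noise, drawn from the seed, to each image preserves transitivity. So $R_q$ is nondecreasing in $\epsilon$, and we may assume that $\eta=\epsilon\sqrt D$ is smaller than a suitable constant. Take a transitive estimator with maximal risk $R$, written as in (3).

*Step 1: a Gaussian prior.* Draw $f\sim N(0,(\varsigma^2-\epsilon^2)I)$. Given $f$, let $Y,Y',Y''$ be independent copies of $f+\epsilon W$. We may identify $(Y,Y')$ with $(X_0,X_\theta)$, where $1-\cos\theta=\eta^2/0.81$. Thus $\theta\asymp\eta$, and we assume $\theta\le1/4$.

The event $\mathcal E$ is determined by $(Y,Y')$, and on it $\|Y-Y'\|\le\theta$. Given $(Y,Y')$, the template is Gaussian with mean $(1-O(\eta^2))(Y+Y')/2$ and covariance at most $\epsilon^2I$. Hence $\mathbb E[\|f-Y\|\mid Y,Y']\le C\eta$ on $\mathcal E$. For small $\eta$, it follows that
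$$\mathbb P(f\in\mathcal F\mid Y,Y',\omega)\ge1/2\quad\text{on }\mathcal E.\tag{13}$$

*Step 2: symmetrization.* Since $\Gamma$ acts freely on $\mathcal G$, there is a Borel equivariant map $\gamma:\mathcal G\to\Gamma$. For each value of the seed, the map $\Theta(y)=\gamma(y)P_1(\gamma(y)^{-1}y)$ is $\Gamma$-equivariant. On $\mathcal E$,
$$\delta(\Theta(Y),P_2(Y''))\le\max_{g\in\Gamma}\delta\big(T_{12}(g^{-1}Y,Y''),g\big),$$
and the same holds with $Y'$ in place of $Y$. Each term on the right is a registration error in model (1), with $h_1=g^{-1}$ and $h_2=e$. Setting $Z=\delta(\Theta(Y),\Theta(Y'))\mathbf 1_{\mathcal E}$, we deduce from (13) that
$$\mathbb EZ^q\le2\,\mathbb E[Z^q\mathbf 1_{f\in\mathcal F}]\le2^{q+1}|\Gamma|\,R.\tag{14}$$

*Step 3: summation over the scales.* Let $Z^*$ be the decreasing rearrangement of $Z$ on $(0,1)$, and let $Z^{**}(\alpha)=\alpha^{-1}\int_0^\alpha Z^*$. This function is nonincreasing. The process $(X_t)$ is stationary and $\mathcal E$ is invariant under shifts of $t$. Therefore all the variables
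$$Z_i=\delta\big(\Theta(X_{i\theta}),\Theta(X_{(i+1)\theta})\big)\mathbf 1_{\mathcal E}$$
have the law of $Z$.

Let $m\le1/\theta$ be a positive integer. By Lemma 4 and the triangle inequality, $\sum_{i=0}^{m-1}Z_i\ge c_1$ on an event $\mathcal A$ of probability at least $c_1(m\theta)^k$. Hence
$$c_1\le\sum_{i=0}^{m-1}\mathbb E[Z_i\mid\mathcal A]\le m\,Z^{**}\big(c_1(m\theta)^k\big).$$
Choosing $m=\lceil(\alpha/c_1)^{1/k}/\theta\rceil$ gives
$$Z^{**}(\alpha)\ge c\,\theta\,\alpha^{-1/k}\qquad\text{for }c_1\theta^k\le\alpha\le c_12^{-k}.$$

For $q=1$, take the largest $\alpha$ to get $\mathbb EZ\ge\alpha Z^{**}(\alpha)\ge c\theta$. For $q>1$, Hardy's inequality gives
$$\mathbb EZ^q\ge\Big(\frac{q-1}q\Big)^q\int_0^1Z^{**}(\alpha)^q\,d\alpha\ge c\,\theta^q\int_{c_1\theta^k}^{c_12^{-k}}\alpha^{-q/k}d\alpha\ge c\,\Phi_q(\theta).$$
Together with (14) and $\theta\asymp\eta$, this completes the proof. ∎

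*Proof of Proposition 2.* By Jensen's inequality it suffices to take $q=1$. Let $R$ be the maximal risk, and define
$$\Psi(f)=\frac1{|\Gamma|}\sum_{g\in\Gamma}g\,\mathbb E\,P_1(g^{-1}f+\epsilon W)\in\mathbb R^{n\times n}.$$
This map is continuous and $\Gamma$-equivariant. For $f\in\mathcal F$, (3) and Jensen's inequality give $\mathbb E\|\Psi(f)-P_2(f+\epsilon W')\|_{op}\le R$. Thus $\Psi(f)$ lies within $R$ of $G$. Compose $\Psi$ with a realization of the map $X:K\to\mathcal G\subset\mathcal F$ from the proof of Lemma 4. By (11), $R\ge c_0$. ∎

## 6 Some perspectives and open questions

The estimator of Section 4 is designed to attain the rate and is not practical, since it involves tensor powers whose degree may grow like $\log D$. We do not know whether the same rate can be reached in time polynomial in $D$.

The constants in Theorem 1 are not optimized, and their dependence on $\kappa$ and on the group is left open. It would be interesting to identify the leading constant of the logarithmic term for translations and rotations.

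Finally, the definition requires the estimates to compose exactly. Allowing an error of prescribed size around each triangle should interpolate between Theorem 1 and pairwise matching. The corresponding risk remains to be found.

## Appendix

*Proof of Lemma 1.* (a) The first claim is Weyl's law. The second follows near $e$ by integrating along a one-parameter subgroup and using $\|\nabla x\|\le L\|x\|$. Away from $e$ it is trivial.

(b) We first show that for $h\ne e$ and $t>0$,
$$\operatorname{vol}\{z\in\mathcal X:\operatorname{dist}(z,hz)\le t|h|\}\le Ct.\tag{15}$$
Embed $\mathcal X$ in a Euclidean space and put $u_h(z)=(hz-z)/|h|$. These maps are uniformly bounded in $C^2$. An isometry is determined on a connected component by its value and differential at one point. So $G$ acts freely on the compact bundle of orthonormal frames, which gives $|u_h|+|\nabla u_h|\ge c$ everywhere.

Cover $\mathcal X$ by finitely many sufficiently small coordinate cubes. On each cube, either $|u_h|$ is bounded below, or one partial derivative of one coordinate of $u_h$ is bounded below in modulus, uniformly in $h$. Fubini's theorem gives (15).

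To prove (b), we may assume $L|h|\ge1$, so that $w=(L/|h|)^{1/2}\in[1,L]$. Let $e_i$ be orthonormal eigenfunctions of the positive Laplacian $\Delta$, with eigenvalues $\lambda_i^2$. We use Hörmander's bound [12]:
$$\sum_{\lambda_i\in[\lambda,\lambda+1]}e_i(z)^2\le C(1+\lambda)^{d-1}\qquad(\lambda\ge0,\ z\in\mathcal X).$$

Let $\varphi$ be an even Schwartz function of integral 1, with Fourier transform supported in $[-1,1]$. Put $\vartheta=\mathbf 1_{[-L,L]}*w^{-1}\varphi(\cdot/w)$. For $\lambda\ge0$ and every $M$,
$$|\vartheta(\lambda)-\mathbf 1_{\lambda\le L}|\le C_M(1+|\lambda-L|/w)^{-M}.$$
Hence $\vartheta(\sqrt\Delta)$ differs from the projection on $V$ by at most $CwL^{d-1}$ in trace norm, and its kernel is bounded by $CL^d$. By finite propagation speed for the wave equation, this kernel vanishes at distances greater than $1/w$. Taking the trace of $h\,\vartheta(\sqrt\Delta)$ and using (15), we find
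$$|\chi(h)|\le CwL^{d-1}+\frac{CL^d}{w|h|}\le CL^d(L|h|)^{-1/2}.$$

(c) Take a net of $G$ with mesh $1/(LD)$ and cardinality $L^{O(1)}$. By (a), restricting to this net changes the expected suprema by $O(\|x\|)$ for the linear form and by $O(1)$ for the others. For fixed $h$, the linear form is Gaussian with variance $\|x\|^2$. The two centered quadratic forms have tails at most $2\exp(-c\min(t^2/D,t))$, by the Hanson–Wright inequality [15]. Since $\log L\le CD$, a union bound concludes the proof. ∎

*Proof of Proposition 1.* By a change of variables and the bi-invariance of $\delta$, we may assume that all $h_j=e$. The estimator minimizes $\sum_{i<j}\|g_jg_i^{-1}Y_i-Y_j\|^2$. Comparison with $g_1=\dots=g_J=e$ gives $\|f-\tilde h_{12}f\|\le C\epsilon\max_j\|W_j\|$, and the first bound follows from (2).

Equivalently, the estimator maximizes $\sum_{i<j}\langle g_jg_i^{-1}Y_i,Y_j\rangle$. The same comparison gives
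$$\tfrac12\|f-\tilde h_{12}f\|^2\le2\sum_{i<j}\sup_g\big|\langle gY_i,Y_j\rangle-\langle gf,f\rangle\big|.$$
Lemma 1(c) and (2) yield the second bound. Since $\log L\le CD$, this bound tends to zero when $\epsilon^4D\log L\to0$. ∎
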